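# Sweep Scheduling: Near-Optimal Peak Memory for In-Place Convolution Chains at High Resolution, without Recomputation

Claude

*Autonomous unpublished manuscript*

## Abstract

In-place convolution reduces the activation memory of CNN inference, but its optimality theory covers a single layer with a square kernel, unit stride and no padding. We treat whole chains. The layers are undilated, with rectangular kernels, strides no larger than the kernels, and identity skips of the ResNet and MobileNetV2 type. Let $\mathcal W^*$ be the least peak number of live scalars over *all* orders that compute each pixel once, with all its channels together. We give a polynomial-time algorithm whose schedule has peak at most $\kappa(\mathcal W^*+3\Gamma)$. For same-padded layers with kernel sides at most $k$, and a final feature map with sides at least $m>k$, we have $\kappa=1+O(k/m)$ for every depth and all channel counts. The scratch term $\Gamma$ does not depend on resolution; at unit stride and without skips, it amounts to one gather buffer per layer. Cutting a chain into fused stacks cannot give this guarantee: it can lose a factor $4/3-o(1)$. For a single layer we compute the exact optimum for any rectangular kernel, stride and dilation, under a padding condition that standard layers meet. This answers the question left open by Busoye, Busoye and Eigbe. Both results count live scalars and do not charge for moving them.

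## 1. Introduction

A microcontroller can run a network only if the activations that are needed at the same time fit in its SRAM. How many there are depends on the order of computation. In-place convolution overwrites input pixels as they expire. Layer fusion consumes intermediate pixels before their tensor is complete. Both choose a topological order of one graph, whose vertices are the pixels of all layers. The best such order determines how much memory the network needs.

Gural and Murmann [1] found the best order for one layer with valid padding, unit stride, unit dilation and an odd square kernel. Busoye, Busoye and Eigbe [2] corrected its closed form, extended it to other parameters, and gave a row-major alternative, Right In-Place (RiP) convolution. They leave the optimal traversal for anisotropic receptive fields open. At network level they optimize where tensors are placed, while the layers still run one after another. This leaves a larger question: how little memory suffices when pixels of different layers may be interleaved freely?

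**Model.** A *state* is a set of computed pixels that contains the input and is closed under dependencies. A computed pixel is *live* if it belongs to the final output or has an uncomputed reader. We write $\mathrm{mem}(D)$ for the number of scalars in the live pixels of a state $D$. A *schedule* adds one pixel at a time until all are computed, and its *peak* is the largest value of $\mathrm{mem}$ along the way. The least possible peak is $\mathcal W^*$. This is the gather-first accounting of [2], with padding not stored. It excludes recomputation, stored partial sums, and splitting a pixel by channel.

**Contributions.**

- For the chains of Section 4.1, we compute in polynomial time a schedule with peak at most $\kappa_h\kappa_w(\mathcal W^*+3\Gamma)$ (Theorem 8). With same padding and a final map of width $W_L>1+k/2$, we have $\kappa_w\le(2W_L+3)/(2W_L-k)$, and likewise for the height. The guarantee is informative when the final map is large compared with the kernels.
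- For one layer satisfying the padding condition (1), we compute an exactly optimal traversal (Theorem 4).
- We show that herringbone, RiP and fused stacks each miss the optimum (Section 5).

The main step is a normal form. At small cost, any schedule can be replaced by left-to-right sweeps between certain minimum cuts. Applying this step again on the other axis leaves only polynomially many possible cuts, and a bottleneck path chooses among them.

## 2. Related Work

**Spatial in-place convolution.** Overlapping a layer's input and output is also studied by Jokic et al. [3] and Blacker et al. [4], and vMCU [5] extends it to fused modules. These works optimize addresses for a given loop order. The herringbone theorem [1] optimizes the order itself. Our single-layer proof replaces its isoperimetric bound by compression, a standard tool for grids [6].

**Other axes.** Fused-layer execution [7] and patch-based inference [8] reduce the peak across layers. The closest algorithm to ours is msf-CNN [9], which finds the best partition into fused blocks by a minimax path, under a fixed caching scheme that permits recomputation. Its optimality is relative to that family. RNNPool [10, Appendix D] bounds from below the intermediate activations that any recomputation-free execution must hold. We know of no earlier polynomial-time algorithm that approaches the optimum over all pixel orders of a chain.

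**Memory planning.** Minimizing the peak on a general graph is weighted one-shot pebbling. Jin et al. [11] show that it is strongly NP-hard even on out-trees, and they note an $O(\log^{3/2}n)$ approximation for $n$ vertices. Fomin et al. [12] use minimum cuts to certify operator orders. We borrow negative-weight release nodes and uncrossing from this literature [11, 13]. We also use minimum-weight closures [14] and the monotonicity of submodular minimizers [15]. Our contribution is to combine these tools with the translation invariance of convolution.

## 3. Memory-Optimal Traversal of One Layer

Consider one layer with $C_{in}$ input and $C_{out}$ output channels. On each axis it has kernel size $k$, stride $s$ and dilation $d$. We assume that every output reads a real input, and that on each axis the padding $p$ at either end satisfies
$$p\le d\,(k-\bar s),\qquad \bar s=\min\{k,\ s/\gcd(s,d)\}.\tag{1}$$
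This covers valid padding, every padding below the dilated kernel extent at unit stride, and $p=d(k-1)/2$ for odd $k$ and $s\le2$. Inputs that are never read are dead from the start.

### 3.1 Phases and Diagrams

Put $g=\gcd(s,d)$ and write an output index as $q+(d/g)u$ with $0\le q<d/g$. Its taps lie at $qs-p+d\big((s/g)u+j\big)$ for $0\le j<k$. Different values of $q$ read different residue classes modulo $d$. The layer therefore splits into independent undilated *phases* of stride $s/g$.

If $s/g>k$, then (1) allows no padding, and deleting the unread inputs reduces the stride to $k$. So every phase has stride $\bar s\le k$, and its windows overhang the input by at most $k-\bar s$ at either end.

Fix one axis of one phase. Let $\nu$ be the number of inputs read and $p_0$ the larger overhang. Number the outputs from the end with that overhang.

**Lemma 1 (One axis).** *The first $t\ge1$ outputs read $G(t)=\min\{\nu,\ t\bar s+k-\bar s-p_0\}$ inputs, and no $t$ outputs read fewer.*

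*Proof.* The first claim is a direct count. For the second, split the union of the $t$ windows into maximal intervals. An interval formed by $t'$ windows has length at least $t'\bar s+k-\bar s$. If one interval overhangs both ends, all $\nu$ inputs are read. Otherwise each loses at most $p_0$ positions to padding. Summing gives the claim, because $k-\bar s-p_0\ge0$. ∎

Set $G(0)=0$ and $a_i=G(i)-G(i-1)$, and let $i^*$ be the last index with $a_i>0$. Then
$$a_i\le\bar s\ \ (i\ge2),\qquad a_i\ge\bar s\ \ (i<i^*),\qquad a_i=0\ \ (i>i^*).\tag{2}$$
Use $a_i,i^*$ for the vertical axis and $b_j,j^*$ for the horizontal one. A *diagram* is a set of output positions closed under decreasing either index.

**Lemma 2 (Compression).** *Any traversal can be changed, without increasing memory at any time, so that the pending outputs of each phase always form a diagram. A pending diagram $U$ keeps $\sum_{(i,j)\in U}a_ib_j$ input pixels live.*

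*Proof.* In every row, replace the pending set by the initial segment of the same size. Consider an input row, and let $t$ be the largest pending count among the output rows that read it. By Lemma 1 it had at least $G(t)$ live pixels, and now it has exactly $G(t)$. Do the same in every column. The result is a diagram. Both operations preserve cardinality and inclusion, so they map a traversal to a traversal.

Finally, an input is live exactly when its coordinatewise first reader is in $U$. Output $(i,j)$ is the first reader of $a_ib_j$ inputs. ∎

### 3.2 Leg Orders

We now view each phase as a growing diagram in which every cell has a fixed cost, its effect on memory. There are two cases.

- If $C_{out}\ge\bar s_h\bar s_wC_{in}$, reverse time and grow the pending set. Cell $(i,j)$ costs $C_{in}a_ib_j-C_{out}$. Put $z_h=z_w=0$.
- Otherwise grow the computed set. Cell $(i,j)$ costs $C_{out}-C_{in}a_ib_j$. Renumber the cells from the opposite corner. Let $z_h$ and $z_w$ count the rows beyond $i^*$ and the columns beyond $j^*$.

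Call a cell *marginal* if $i\le z_h$ or $j\le z_w$, and *interior* if $i>z_h+1$ and $j>z_w+1$. By (2), marginal cells have positive cost and interior cells have nonpositive cost.

A *leg order* first fills the corner block $[z_h+1]\times[z_w+1]$ in row-major order. It then repeatedly extends the current rectangle by one row or one column, filled in increasing order. Unlike herringbone, it need not alternate between rows and columns.

**Lemma 3 (Legs suffice).** *Some optimal traversal follows a leg order in every phase.*

*Proof.* For a diagram $A$, let $\mathrm{rect}(A)$ be the smallest rectangle $[r]\times[c]$ containing its nonmarginal cells, or the empty set if there are none. In the nonempty case $A$ contains $(r,z_w+1)$ and $(z_h+1,c)$. Hence $\mathrm{rect}(A)\setminus A$ is interior and $A\setminus\mathrm{rect}(A)$ is marginal. So $\mathrm{rect}(A)$ costs no more than $A$.

Take a traversal from Lemma 2, and keep each phase at $\mathrm{rect}(A)$ in place of $A$. A new cell $u$ enlarges the rectangle only if it is $(z_h+1,z_w+1)$, $(r+1,z_w+1)$ or $(z_h+1,c+1)$. At that moment, execute the corner block or the corresponding leg.

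The cells preceding $u$ in this block or leg are marginal and already belong to $A$. While they are added, the cost stays at most that of $A$. After $u$ it is at most that of $A\cup\{u\}$, and the remaining cells are interior. The peak does not increase. ∎

### 3.3 The Minimum Workspace

**Theorem 4 (One layer).** *If every output reads a real input and (1) holds, a traversal with peak exactly $\mathcal W^*$ can be computed in time polynomial in the number of pixels and the bit length of the parameters. Without dilation it is a leg order, found in $O(H_{out}W_{out})$ arithmetic operations.*

*Proof.* With one phase, a leg order is a monotone lattice path from $(z_h+1,z_w+1)$ to $(H_{out},W_{out})$. Along a leg, the cost rises through the marginal cells and does not rise through the interior ones. Its maximum is therefore computed in $O(1)$ operations from $G$. Dynamic programming finds the path with the smallest maximum, which is optimal by Lemma 3. Appendix A interleaves several phases optimally. ∎

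## 4. Sweep Scheduling

### 4.1 Chains, Cells and Sweeps

A *chain* has tensors $0,\dots,L$. Tensor $l$ has $H_l\times W_l$ pixels of $C_l$ scalars. Layer $l$ computes it from tensor $l-1$ with an undilated $k_l^h\times k_l^w$ kernel, and with stride $s_l\le k_l$ on each axis. Every pixel of tensor $l$ reads a real pixel, and every pixel of tensor $l-1$ is read. Depthwise and local pooling layers fit this description.

An *identity skip* from tensor $i$ to tensor $j$ makes each pixel of $j$ also read the pixel of $i$ at the same position. We allow at most one skip out of each tensor, under two conditions:

- layers $i+1,\dots,j$ have unit stride and centered, same-padded odd kernels;
- on each axis, the radius of layer $i+1$ is at most the sum of the radii of layers $i+2,\dots,j$.

The identity blocks of ResNet and MobileNetV2 qualify. Under these conditions, a pixel of $j$ depends on all other readers of the corresponding pixel of $i$.

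Define the *holders* of a pixel in tensor $l<L$ as follows. If a skip leads from $l$ to $j$, its only holder is the corresponding pixel of $j$, and we put $m(l)=j$. Otherwise its holders are its readers, and $m(l)=l+1$. A computed pixel of tensor $l$ is live exactly when it has an uncomputed holder. Reading and holding are products of a relation on rows and a relation on columns, so we apply these terms to rows and columns too.

On each axis, let $S_l=s_1\cdots s_l$ and $S=S_L$. Let $e_l$ be the sum of the radii of layers $l+1,\dots,m(l)$ if a skip leaves $l$, and $k_{l+1}-s_{l+1}$ otherwise. Put $e_L=0$. The scratch term is
$$\Gamma=\sum_{l=0}^L\Big(\frac{S^h}{S^h_l}+e^h_l\Big)\Big(\frac{S^w}{S^w_l}+e^w_l\Big)C_l.\tag{3}$$
At unit stride without skips, $\Gamma=C_L+\sum_{l\ge1}k_l^hk_l^wC_{l-1}$.

From now on, unmarked quantities refer to the horizontal axis. Let $p_l$ be the left padding, and put
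$$\eta_l=\tfrac12(k_l-s_l)S_{l-1},\qquad R_l=\eta_1+\dots+\eta_l,\qquad o_l=o_{l-1}-p_lS_{l-1}+\eta_l,\qquad o_0=0.$$
Give column $x$ of tensor $l$ the *cell* $[o_l+xS_l,\ o_l+(x+1)S_l)$. Write $I\oplus\eta$ for the $\eta$-neighborhood of $I$.

These coordinates make every kernel symmetric. A column of tensor $l$ with cell $I$ reads exactly the columns of tensor $l-1$ whose cells lie in $I\oplus\eta_l$. Likewise, a column of tensor $m(l)$ holds the columns of tensor $l$ with cells in $I\oplus\eta_l'$. Here $\eta'_l=0$ if a skip leaves $l$, and $\eta'_l=\eta_{l+1}$ otherwise. In both cases,
$$R_{m(l)}-R_l+\eta'_l=e_lS_l.\tag{4}$$

The cells of each tensor fill an interval. Let $\Omega$ be the intersection of these intervals and $\hat\Omega$ their convex hull. Define
$$\eta=\max_l\eta_l,\qquad\Lambda=|\Omega|-\eta,\qquad\kappa_w=\frac{|\hat\Omega|+S}{\Lambda},\tag{5}$$
and define $\kappa_h$ in the same way. The chain is *admissible* if $\Lambda>S$ on both axes.

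Call a layer *same-padded* if it divides each side exactly by its stride, and the paddings it uses at the two ends differ by at most $s_l-1$. This includes centered odd kernels at unit stride and $3\times3$ kernels at stride two. For such a layer, $|o_l-o_{l-1}|\le(S_l-S_{l-1})/2$.

If all layers are same-padded with kernel sides at most $k$, it follows that $|\Omega|\ge W_0-S/2$, $|\hat\Omega|\le W_0+S/2$ and $\eta\le(k-1)S/2$. The chain is then admissible when $H_L,W_L>1+k/2$, and
$$\kappa_w\le\frac{2W_L+3}{2W_L-k},\qquad\kappa_h\le\frac{2H_L+3}{2H_L-k}.\tag{6}$$

For $\theta\in o_L+R_L+S\mathbb Z$, downward induction shows that $\theta-R_l\in o_l+S_l\mathbb Z$ for every $l$. *Strip* $\theta$ consists of the columns of tensors $l\ge1$ with cells in $[\theta-R_l,\ \theta+S-R_l)$. *Bands* of rows are defined in the same way, and a *tile* is the intersection of a strip and a band. Apart from the input, a pixel depends only on strips and bands no later than its own.

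A *row state* is a set of rows that contains the input rows and is closed under dependencies. We identify it with the state in which exactly those rows are fully computed. Column states are analogous.

**Definition (Sweep).** For row states $X\subseteq X'$, the *horizontal sweep* from $X$ to $X'$ computes the pixels of $X'\setminus X$ in lexicographic order of (strip, band, layer, column, row). Vertical sweeps between column states are defined by exchanging the axes.

### 4.2 Cheapest Row States and Progress

Form a weighted poset $\Pi$ with two kinds of nodes.

- A row $u$ of tensor $l$ has weight $w_u=C_l/S_l$ and level $R_u=R_l$. It lies above the rows of tensor $l-1$ that it reads.
- If $l<L$, the row also has a *release node* $u^\dagger$, which lies above the holders of $u$. This node has weight $-C_l/S_l$, level $R_{m(l)}$ and *halo* $\gamma_{u^\dagger}=\eta'_lC_l/S_l$.

Rows have halo zero, and weights and halos of sets are sums. Levels are nondecreasing along the order.

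For a row state $X$, let $\bar X$ consist of $X$ and all release nodes whose holders lie in $X$. Then $f(X)=w(\bar X)\ge0$ is the total weight of the live rows of $X$. Since release nodes have negative weight,
$$w(J)\ge f(X)\quad\text{for every down-set $J$ of $\Pi$ whose set of rows is }X.\tag{7}$$

**Lemma 5 (Cheapest row states).** *Among the row states between $X^-$ and $X^+$, the function $f$ has a smallest minimizer $\mathrm{cut}(X^-,X^+)$. It is computable in polynomial time and is monotone in both arguments.*

*Proof.* Applying (7) to $\bar X\cap\bar Y$ and $\bar X\cup\bar Y$ shows that $f$ is submodular. Its minimizers on an interval are therefore closed under intersection. By (7), the smallest one is found as a smallest minimum-weight closure, using one minimum cut [14].

Let $X$ and $X'$ be the cuts of two intervals, the second with both endpoints at least as large. Then $X\cup X'$ lies in the second interval, so $f(X\cap X')\le f(X)+f(X')-f(X\cup X')\le f(X)$. Since $X\cap X'$ lies in the first interval, $X\subseteq X'$. ∎

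Now let $D$ be an arbitrary state, whose computed pixels may be scattered. For a row $u$, let $\lambda_u$ be the length of $\Omega$ covered by the cells of its computed pixels. Define the *progress* of each node by
$$t_u=\max\{0,\lambda_u-\eta\}\in[0,\Lambda],\qquad t_{u^\dagger}=\min\{t_{u'}:u'\text{ holds }u\}.$$
A node is *partial* if its progress lies strictly between $0$ and $\Lambda$.

**Lemma 6 (Progress).** *The following hold in every state.*

*(a) The function $t$ is nonincreasing on $\Pi$. If row $u'$ reads row $u$ of the preceding tensor, $t_{u'}>0$ and $t_u<\Lambda$, then $t_u+R_u\ge t_{u'}+R_{u'}$.*

*(b) $\mathrm{mem}(D)\ge\sum_{u\in\Pi}w_ut_u+\sum_{u\text{ partial}}\gamma_u$.*

*Proof.* If $A\subseteq\Omega$ is a nonempty finite union of intervals, then
$$|(A\oplus\delta)\cap\Omega|\ge\min\{|\Omega|,\ |A|+\delta\}.\tag{8}$$
Indeed, either all of $\Omega$ is covered, or some gap of $A$ is not fully covered and contributes at least $\delta$.

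Apply (8) to the computed part of a row $u'$ of tensor $l$. If $\lambda_{u'}>0$, it gives $\lambda_u\ge\min\{|\Omega|,\lambda_{u'}+\eta_l\}$ for each row $u$ of tensor $l-1$ that $u'$ reads. This proves (a).

For (b), the memory of row $u$ is $w_u$ times the length of its live cells. For an output row this length is at least $t_u$. Otherwise let $u$ lie in tensor $l<L$, and choose a holder $u'$ of least progress. If $t_{u'}=\Lambda$, the terms of $u$ and $u^\dagger$ cancel. If not, apply (8) to the uncomputed part of $u'$. The live length of $u$ is then at least
$$\lambda_u-\max\{0,\lambda_{u'}-\eta'_l\}.$$
When $t_{u'}>0$, this equals $t_u-t_{u'}+\eta'_l$. When $t_{u'}=0$, the live length is at least $\max\{0,\lambda_u-\eta\}=t_u$. Summing over rows proves (b). ∎

Let $X^-(D)$ be the set of rows with $t=\Lambda$, and $X^+(D)$ the set with $t>0$. Both are row states by Lemma 6(a). Put
$$X(D)=\mathrm{cut}\big(X^-(D),X^+(D)\big).$$
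By Lemma 5, along any schedule $X(D)$ increases from the input rows to the set of all rows.

### 4.3 Replacing a Schedule by Sweeps

The next lemma says that when $X(D)$ jumps, the schedule is already paying for almost all of the corresponding sweep.

**Lemma 7 (Sweep lemma).** *In an admissible chain, let $D,D'$ be consecutive states of a schedule with peak $M$. Suppose that $X=X(D)$ and $X'=X(D')$ differ. Then the horizontal sweep from $X$ to $X'$ has peak at most $\kappa_w(M+\tfrac32\Gamma)$.*

*Proof.* Let $v$ be the row of the new pixel. Call $[X^-(D),X^+(D)]$ the *old* interval and $[X^-(D'),X^+(D')]$ the *new* one. They differ, and one pixel changes $t_v$ by at most $S<\Lambda$. So exactly one of two events occurs.

- **Start:** $v$ joins $X^+$. The new interval contains the old, so $f(X')\le f(X)$. Put $t=t(D)$, so that $t_v=0$.
- **Finish:** $v$ joins $X^-$. The old interval contains the new, so $f(X')\ge f(X)$. Put $t=t(D')$, so that $t_v=\Lambda$.

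In either case $v\in X'\setminus X$. Otherwise $X$ and $X'$ would both lie in both intervals and would coincide.

Set $B=\bar X'\setminus\bar X$ and $\mu=\max\{f(X),f(X')\}$. Then $w(B)=f(X')-f(X)$, and in both cases
$$\Lambda f(X)+w(B)\,t_v=\Lambda\mu.\tag{9}$$

*Balancing the weights.* Define $\tilde w$ on $B$ by subtracting $w(B)$ from the weight of $v$, so that $\tilde w(B)=0$. Let $J$ be a down-set of $B$. Then $\bar X\cup J$ is a down-set of $\Pi$.

If $v\notin J$, the rows of $\bar X\cup J$ lie in the old interval, and (7) gives $w(J)\ge0$. If $v\in J$, they lie in the new interval, and (7) gives $w(J)\ge w(B)$. Either way $\tilde w(J)\ge0$. Hence every nonincreasing function $\phi:B\to\mathbb R$ satisfies
$$\sum_{u\in B}\tilde w_u\phi_u=\int_{\mathbb R}\tilde w(\{\phi>\xi\})\,d\xi\ge0,\tag{10}$$
and the integrand is nonnegative. In particular, $T=-\sum_{u\in B}\tilde w_uR_u\ge0$.

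*What the schedule pays.* We claim that
$$\Lambda\mu+T+\gamma(B)\le M+\Gamma/2.\tag{11}$$
We bound $\sum_u w_ut_u$ separately on $\bar X$, outside $\bar X'$, and on $B$.

For $0\le\xi<\Lambda$, the set $J_\xi=\{u\in\Pi:t_u>\xi\}$ is a down-set. The rows of $J_\xi\cap\bar X$ lie in the old interval, and those of $J_\xi\cup\bar X'$ lie in the new one. By (7), $w(J_\xi\cap\bar X)\ge f(X)$ and $w(J_\xi\setminus\bar X')\ge0$. Integrating over $\xi$ gives
$$\sum_{u\in\bar X}w_ut_u\ge\Lambda f(X),\qquad\sum_{u\notin\bar X'}w_ut_u\ge0.\tag{12}$$

Next we show that $t+R$ is nonincreasing on $B$. As $B$ is a difference of down-sets, it suffices to check the defining relations of $\Pi$ inside $B$. For a holder and a release node, the levels are equal and the claim follows from the definition of progress.

Now let row $u'\in B$ read row $u\in B$. Every node of $B$ has progress below $\Lambda$ in $D$ and positive progress in $D'$, and $v$ is the only row whose progress changes. So Lemma 6(a) applies to $t$ directly, with two exceptions.

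- If $u'=v$ at a start, apply it in $D'$ and then lower $t_v$.
- If $u=v$ at a finish, apply it in $D$ and then raise $t_v$.

Both changes preserve the inequality. Thus (10) applies to $t+R$, and
$$\sum_{u\in B}w_ut_u=\sum_{u\in B}\tilde w_ut_u+w(B)t_v\ge T+w(B)t_v.\tag{13}$$

Finally, every release node in $B$ whose progress does not change in this step is partial. The others belong to rows held by $v$. If $v$ lies in tensor $l$, at most $k_l^h$ of these have a nonzero halo, and each such halo equals $e^w_{l-1}C_{l-1}/2$. Their total is at most $\Gamma/2$ by (3). Lemma 6(b), together with (9), (12) and (13), now gives (11).

*What the sweep pays.* Consider the sweep just before a tile in strip $\theta$. Let $F$ consist of the input rows and all bands before that tile, and put $Y=X\cup(X'\cap F)$. This is a row state. Define $\tau=+\infty$ on $\bar X$, $\tau=-\infty$ outside $\bar X'$, and
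$$\tau_u=\theta-R_u+S\cdot\mathbf 1[u\in\bar Y]\qquad(u\in B).$$
The function $\tau$ is nonincreasing. The computed pixels of a row $u$ are those whose cells lie left of $\tau_u$. Also, $\tau_{u^\dagger}$ is the minimum of $\tau$ over the holders of $u$.

The live cells of a row $u$ in tensor $l<L$ therefore lie in $[\tau_{u^\dagger}-\eta'_l,\ \tau_u)\cap\hat\Omega$. Those of an output row lie in $(-\infty,\tau_u)\cap\hat\Omega$. So the current memory is at most
$$\int_{\hat\Omega}w(\{\tau>\xi\})\,d\xi+\gamma(B).$$
Each set in the integral has the form $\bar X\cup J$ for a down-set $J$ of $B$, and its weight is at most $\mu+\tilde w(J)$. Since $\tilde w(J)\ge0$, we may extend the integral of this second term to all of $\mathbb R$. By (10), the memory is at most
$$|\hat\Omega|\,\mu+T+S\,\tilde w(\bar Y\cap B)+\gamma(B).\tag{14}$$

It remains to bound $\tilde w(\bar Y\cap B)$, which equals either $f(Y)-f(X)$ or $f(Y)-f(X')$. A live row of $Y$ is live in $X$, or is live in $X'$, or is a non-input row of $F$ with a holder outside $F$. By the vertical version of (4), tensor $l$ has at most $e_l^h$ rows of the last kind. Hence
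$$\tilde w(\bar Y\cap B)\le\mu+\sum_l e^h_lC_l/S^w_l.$$

Executing the tile adds at most $\sum_l(S^h/S^h_l)(S^w/S^w_l)C_l$ scalars. Substituting into (14) and using (3), the peak of the sweep is at most
$$(|\hat\Omega|+S)\mu+T+\gamma(B)+\Gamma\ \le\ \kappa_w\big(\Lambda\mu+T+\gamma(B)\big)+\Gamma.$$
Here we used $T\ge0$ and $\kappa_w\ge1$. Inequality (11) completes the proof. ∎

### 4.4 The Algorithm

Lemma 7 alone gives no algorithm, since there are exponentially many row states. A second application, on the other axis, removes this difficulty.

Order the columns of each strip by (layer, column). A *profile at strip $\theta$* is a set of columns specified by integers $a,b\in\{0,\dots,L\}$ and an initial segment of strip $\theta$. It consists of:

- all input columns;
- the columns of tensors $1,\dots,a$ in earlier strips;
- the chosen initial segment;
- the columns of tensors $1,\dots,b$ in later strips.

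The algorithm has three steps. In it, $\mathrm{cut}$ is the column version of Lemma 5.

1. For every nonempty strip, and every pair of profiles $P\subseteq P'$ at that strip that are column states, compute $\mathrm{cut}(P,P')$. Let $\mathcal Y$ be the resulting family.
2. For every pair $Z\subsetneq Z'$ in $\mathcal Y$, simulate the vertical sweep from $Z$ to $Z'$. Use its peak as the weight of an arc $Z\to Z'$.
3. Find a path from the input columns to the set of all columns whose largest arc weight is least. Output the concatenation of its sweeps.

**Theorem 8 (Whole chains).** *For every admissible chain of Section 4.1, the algorithm runs in time polynomial in the total number of pixels and the bit length of the parameters. Its schedule has peak*
$$\Phi\le\kappa_h\kappa_w\,(\mathcal W^*+3\Gamma).$$
*In particular, suppose all layers are same-padded with kernel sides at most $k$, and $H_L,W_L>1+k/2$. Then*
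$$\mathcal W^*\ \le\ \Phi\ \le\ \frac{2H_L+3}{2H_L-k}\cdot\frac{2W_L+3}{2W_L-k}\,(\mathcal W^*+3\Gamma).$$

*Proof.* *Running time.* A strip with $K_\theta$ columns has at most $(L+1)^2(K_\theta+1)$ profiles. With $K=\sum_lW_l$, this gives $|\mathcal Y|\le4(L+1)^4K^2$. Each cut and each simulation takes polynomial time.

*Two replacements.* Start from an optimal schedule, and replace it by the horizontal sweeps between its successive distinct values of $X(D)$. By Lemma 7, the resulting schedule $\pi_1$ has peak at most $\kappa_w(\mathcal W^*+\frac32\Gamma)$.

Apply the same construction to $\pi_1$ with the axes exchanged. This gives a schedule $\pi_2$ of vertical sweeps, with peak at most
$$\kappa_h\Big(\kappa_w\big(\mathcal W^*+\tfrac32\Gamma\big)+\tfrac32\Gamma\Big)\le\kappa_h\kappa_w(\mathcal W^*+3\Gamma).$$
Each endpoint of a sweep of $\pi_2$ has the form $\mathrm{cut}(P,P')$. Here $P$ and $P'$ are the sets of columns with full and with positive progress in some state of $\pi_1$.

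*These sets are profiles.* Consider a state of $\pi_1$ during a sweep from $X$ to $X'$, with current strip $\theta$. For any row state $Y$, a column of tensor $l$ computed exactly in the rows of $Y$ has a progress that depends only on $Y$ and $l$. By the vertical version of Lemma 6(a), this progress is nonincreasing in $l$.

Columns in earlier strips are computed in the rows of $X'$, and columns in later strips in the rows of $X$. On each side, therefore, $P$ and $P'$ each contain exactly the columns up to some layer.

Within strip $\theta$, let $Y\subseteq Y'$ be the row states reached before and after the current tile. In (layer, column) order, an initial run of columns is computed in the rows of $Y'$. At most one further column lies between $Y$ and $Y'$, and the rest are computed in the rows of $Y$. Progress is thus nonincreasing in this order, so $P$ and $P'$ meet the strip in initial segments.

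Both sets are profiles at $\theta$. Hence $\pi_2$ is one of the paths considered in step 3, and the first bound follows. The second follows from (6). ∎

### 4.5 Execution and Scope

The schedule evaluates every pixel once with the original kernel, so the arithmetic and the output are unchanged. Any memory layout needs at least $\mathcal W^*$ scalars. A contiguous buffer of $\Phi$ scalars, plus the gather buffer, suffices if live data may be moved; we do not bound the cost of those moves. Reading taps directly from the workspace adds at most $\max_lC_l$ scalars.

For fixed $k$, the ratio $\Phi/\mathcal W^*$ of a same-padded chain tends to one when $H_L,W_L\to\infty$ and $\Gamma=o(\mathcal W^*)$. For example, take skip-free, unit-stride chains on $n\times n$ maps, with channel counts within a constant factor of each other. The conclusion then holds at every depth $L=o(n^2)$. This includes depths of order $n$ and beyond, where the line buffers of a fully fused chain can outgrow its tensors.

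The guarantee is weak for a complete classifier that ends on a $7\times7$ map. There it is better applied to a high-resolution prefix, ending at a tensor $j$ that no skip passes over. Restricting any schedule to that prefix shows that the prefix optimum is at most $\mathcal W^*+H_jW_jC_j$. The algorithm thus schedules the prefix and also gives a lower bound for the whole network. Its running time is a polynomial of high degree, and we have not implemented it.

## 5. Comparisons

### 5.1 Single Layers

**A contracting layer.** Take a same-padded $3\times3$ layer with $2C$ input and $C$ output channels, on an $n\times n$ map with $n\ge3$. Every input has at least four readers, so every traversal exceeds the input size by at least $3C$ at some point. Computing the first two rows column by column, and the rest in row-major order, attains $3C$. RiP and herringbone both begin with a full row or column, which releases nothing. Their excess is at least $nC$.

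**An anisotropic layer.** Take a valid $3\times7$ layer with $C$ input and $C+1$ output channels, and an $n\times n$ output with $n\ge6C$. A pending $r\times c$ corner rectangle exceeds the output size by
$$C(r+2)(c+6)-(C+1)rc.$$
Herringbone passes through $r=c=4C$, where this is $16C^2+12C$. The leg order $(1,1)\to(2C,1)\to(2C,n)\to(n,n)$, executed backwards, has excess at most $12C^2+O(C)$.

### 5.2 Fused Stacks

Call a schedule *stack-fused* if it cuts the chain into consecutive stacks and runs them one after another. Each stack may produce its output pixels in any order. It computes an internal pixel only when the output pixel in progress depends on it. This class contains every layer-by-layer traversal, and the usual depth-first execution with cached overlaps.

**Proposition 9.** *For even $n\ge4$, consider the same-padded, unit-stride chain on $n\times n$ maps with kernels $1\times1$, $1\times3$, $1\times1$, $3\times1$ and channel counts $n,\ n^2/2,\ 2n,\ n^2/2,\ 1$. Every stack-fused schedule has peak at least $2n^3-2n^2$. The algorithm of Theorem 8 has peak at most $\frac32n^3+O(n^2)$.*

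*Proof.* *Upper bound.* We describe a schedule in three stages.

1. Compute the top half of tensor 2 in row-major order, producing tensor 1 on demand. Memory reaches $\frac32n^3+O(n^2)$.
2. Compute the top half of tensor 3 column by column, producing each output pixel as soon as possible. Each column frees $n^2$ scalars of tensor 2 and retains two pixels of tensor 3, which also total $n^2$ scalars.
3. Run the remaining rows through all four layers in row-major order. This holds at most half the input, two rows of tensor 3, and $O(n^2)$ further scalars.

So $\mathcal W^*\le\frac32n^3+O(n^2)$. Theorem 8 applies with $\Gamma=O(n^2)$ and $\kappa_h\kappa_w=1+O(1/n)$.

*Lower bound.* A cut between stacks holds an entire intermediate tensor, which has at least $2n^3$ scalars. So suppose there is one stack, and consider the moments between output pixels. Let $O$ be the set of computed outputs. Tensors 2 and 3 are then computed exactly on the vertical neighborhood $V$ of $O$.

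Take the last such moment at which $O$ has no full column and $V$ has no full row. Say that $V$ meets $rn$ rows and $xn$ columns; $O$ meets the same columns. One more output fills a column of $O$ or a row of $V$, so $\max\{r,x\}\ge1-1/n$.

Each column met by $O$ holds two live pixels of tensor 3. Each row met by $V$ holds two live pixels of tensor 1, one of them at a position in $V$. Every position outside $V$ holds a live pixel of tensor 0 or 1, and so at least $n$ scalars. Correcting for the overlap between the last two counts, and using $|V|\le rxn^2$, the memory is at least
$$xn^3+rn(n^2-n)+(1-rx)n^3\ \ge\ \big(2-(1-r)(1-x)\big)n^3-n^2\ \ge\ 2n^3-2n^2.\qquad∎$$

## 6. Conclusion

For undilated convolution chains with the identity skips of Section 4.1, sweeps between minimum cuts approach the least peak over all recomputation-free pixel orders. With same padding, the loss is a resolution-independent scratch term and a factor that tends to one as the final map grows. The schedule is found in polynomial time and can beat every partition into fused stacks by a constant factor. For one layer satisfying (1), leg orders give the exact optimum, including for anisotropic and dilated kernels. It remains open whether the chain optimum can be computed exactly in polynomial time, and whether the guarantee extends to general branching or to very small final maps.

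## Appendix A. Interleaving the Phases of a Dilated Layer

This appendix completes the proof of Theorem 4. The argument adapts the merging of independent schedules in [11, 13, 16].

**A lattice for each phase.** After the corner block, record the row progress as a pair $(r,i)$. It means that the rectangle has $r$ rows and that the first $i\le z_w+1$ cells of the next row are present. These pairs form a chain. The step from $(r,z_w+1)$ to $(r+1,0)$ adds only interior cells, so memory does not rise during it. Record the column progress in the same way.

The cost of the resulting diagram is the sum of three terms: a function of the row progress, a function of the column progress, and the cost of the interior cells in $[r]\times[c]$. Interior costs are nonpositive, so this sum is submodular on the product of the two chains. Place the steps of the corner block below this product.

Each phase $q$ now has a distributive lattice of polynomial size, with a submodular memory function $F_q$. Every leg order corresponds to a maximal chain of this lattice, and every maximal chain expands to a traversal with the same peak. By Lemma 3, it remains to prove the following.

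**Lemma 10 (Interleaving).** *Given explicit finite distributive lattices with integer submodular functions $F_q$, one can find in polynomial time a maximal chain of their product that minimizes the maximum of $F=\sum_qF_q$.*

*Proof.* Binary search on a budget $M$ that is at least the value of $F$ at the bottom and at the top. Call an increasing path of covering steps *feasible* if $F\le M$ along it. By distributivity, meeting or joining such a path with a fixed element gives another path of covering steps, after repeated elements are deleted.

Let $z$ be a global minimizer of $F$, found coordinatewise. By submodularity, meeting or joining with $z$ does not increase $F$. So if a feasible maximal chain exists, one passes through $z$. It suffices to decide whether $z$ is reachable from the bottom, since the part above $z$ is the order-dual problem.

Start with $x$ at the bottom. Use graph search to look for a coordinate $q$ that can advance alone, within budget, to some $x'_q$ with $x_q<x'_q\le z_q$ and $F_q(x'_q)\le F_q(x_q)$. For that coordinate choose such an $x'_q$ of least value, move there, and repeat.

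*Each move is safe.* Let $y$ minimize $F$ on $[x,x']$. Meeting the path from $x$ to $x'$ with $y$ does not increase $F$, so $y$ is reachable. By the choice of $x'$, it follows that $x'$ also minimizes $F$ on $[x,x']$. For any $u\ge x$, therefore,
$$F(u\vee x')\le F(u)+F(x')-F(u\wedge x')\le F(u).$$
A feasible path from $x$ to $z$, joined with $x'$, is thus a feasible path from $x'$ to $z$.

*A move exists whenever $z\ne x$ is reachable.* On a feasible path to $z$, consider the first time that some coordinate has advanced and has value at most its starting value. Such a time exists because $z$ minimizes every $F_q$. Up to that time, all other coordinates have values at least their starting values. So this coordinate could have advanced alone.

Every move strictly advances a coordinate. The procedure therefore ends after polynomially many moves, and it reaches $z$ exactly when $z$ is reachable. ∎
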